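# The Trade-off Between Rounds and Evaluations in Parallel Noisy Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic simulation can run on many processors at once, but an optimizer must wait for one batch of runs before choosing the next. We determine, up to universal constants, how much waiting extra processors can remove when the objective is a convex quadratic in $p$ variables observed with Gaussian noise. With noise, curvature and search radius of order one, the best error attainable from $N$ evaluations in $R$ rounds is of order

$$\min\left\{1,\ \frac{p}{\sqrt N}+\frac1{R^2}\min\left\{1,\frac{p^{3/2}}{\sqrt N}\right\}\right\}.$$

Hence, for every $N\ge p^3$, of order $p^{1/4}$ rounds are necessary and sufficient to match a fully sequential optimizer. Below that depth, the number of rounds falls only as the fifth root of the number of processors. The upper bound combines simultaneous perturbation gradients with one noisy Hessian estimate. The lower bound is the main contribution, and it holds for all randomized adaptive algorithms.

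## 1 Introduction

When a model is calibrated by simulation, each run may take hours and returns only a noisy value of the objective. A cluster performs many runs in the time needed for one. The elapsed time is then set by the number of batches, which we call *rounds*, and the cost by the total number of evaluations.

The classical methods are serial. They include finite-difference stochastic approximation [13], simultaneous perturbation (SPSA) [19], and its second-order version [20]. Alaeddini and Klein [1] proposed PSPO, which feeds gradients estimated from $M$ parallel evaluations into a conjugate gradient iteration. They related $M$ to the error of one gradient estimate, and examined its effect on the number of iterations experimentally. This leaves the underlying question open: with $M$ processors, how few iterations can *any* method use?

For noisy quadratics, the sequential sample complexity is known from Shamir [18] and Yu et al. [22]. Much less is known about rounds. Loginov et al. [15] reach the optimal sample complexity on highly smooth strongly convex classes in $O(\sqrt\kappa\log(1/\epsilon))$ rounds, where $\kappa$ is the condition number, and show that $\Omega(\log p)$ rounds are needed there. Kacham and Woodruff [12] prove a nearly logarithmic round lower bound for matrix recovery from noisy measurements.

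Polynomial lower bounds are available in two other settings. Those for general convex functions [5, 21] use objectives that are not quadratic. Those for quadratics concern exact answers: matrix-vector products [4, 7], batches of gradients [17, Lemma A.9], or function values [8]. Such bounds must stop at about $p^2$ observed numbers, because that many determine the function. At unit noise, the problem only becomes solvable beyond this point. We know of no earlier polynomial lower bound on rounds for quadratics in that range.

This paper gives matching bounds. The algorithm is assembled from known ideas: orthogonal perturbation designs, statistical preconditioning [11], and Lan's accelerated stochastic approximation [14]. The lower bound uses a Wishart Hessian, following Braverman et al. [4], and studies the posterior mean of its inverse, as Dorn et al. [8] do for exact values.

The new step is a bound on what one round can reveal. With a small multiple of $p^3$ unit-noise measurements, only a small fraction of the directions can be measured well. These directions carry a small fraction of the variance of the minimizer. In all other directions together, positive semidefiniteness limits a round to about the progress of one conjugate gradient step.

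Section 2 fixes the model and lists the results we quote. Section 3 gives the algorithm, and Section 4 proves that it is optimal. Section 5 works out examples, and Section 6 concludes.

## 2 Preliminaries

Let $\mathcal Q(L)$ be the class of quadratics $f:\mathbb R^p\to\mathbb R$ whose Hessian satisfies $0\preceq H\preceq LI$ and which have a minimizer $\theta^*$ with $\|\theta^*\|\le1$. Fix $r\ge2$ and $\sigma>0$. An evaluation at a point with $\|\theta\|\le r$ returns $f(\theta)+\sigma\xi$, where $\xi$ is a fresh standard normal variable. Some limit on $r$ is needed, since on a quadratic arbitrarily long perturbations would remove the noise.

An algorithm makes at most $M$ evaluations in each of $R$ rounds and then outputs $\hat\theta$. The points of a round are measurable functions of a random seed and the answers from earlier rounds. Put $N=MR$. Let $\mathcal E$ be the infimum of all $\epsilon$ for which some algorithm satisfies

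$$\Pr[f(\hat\theta)-f(\theta^*)\le\epsilon]\ge3/4\qquad\text{for every } f\in\mathcal Q(L).$$

Define

$$\epsilon_g=\frac{\sigma p}{r\sqrt N},\qquad \epsilon_H=\frac{\sigma p^{3/2}}{r^2\sqrt N},\qquad \Phi=\min\left\{L,\ \epsilon_g+\frac{\min\{L,\epsilon_H\}}{R^2}\right\}.\tag{1}$$

Here $\epsilon_g$ and $\epsilon_H$ are the accuracies to which $N$ evaluations estimate one gradient and the whole Hessian. We will show that $\mathcal E\asymp\Phi$.

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $\|x\|_W^2=x^TWx$. Besides Anderson's inequality and Prékopa's theorem on log-concave marginals, we use four published results.

**(F1) Brascamp–Lieb inequality [3].** Let $e^{-V}$ be a probability density on an open convex set, with $V$ smooth and $\nabla^2V\succ0$. Every smooth square-integrable $\varphi$ satisfies $\operatorname{Var}\varphi\le\mathbb E\langle\nabla\varphi,(\nabla^2V)^{-1}\nabla\varphi\rangle$.

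**(F2) Hargé's inequality [10].** Suppose the density of $u$ is $e^{-\|u\|^2/2}$ times a log-concave function, and $g$ is standard normal. Then $\mathbb E\varphi(u-\mathbb Eu)\le\mathbb E\varphi(g)$ for every convex $\varphi$.

**(F3) Bandeira–Boedihardjo–van Handel inequality [2].** Let $G=\sum_i g_iG_i$, with fixed symmetric $p\times p$ matrices $G_i$ and independent standard normal $g_i$. Put $s^2=\|\sum_iG_i^2\|$ and $v^2=\sup_{\|Y\|_F=1}\sum_i\langle G_i,Y\rangle^2$. Then, for a universal $C$,

$$\mathbb E\|G\|\le2s+C\sqrt{sv}\,(\log p)^{3/4}.$$

The norm is $v$-Lipschitz in $(g_i)$, so its variance is at most $v^2$. Hence $\mathbb E\|G\|^2\lesssim1$ whenever $p\ge3$, $s\le1$ and $v^2\le(\log p)^{-3}$.

**(F4) Gaussian matrices [6, 9].** Let $X$ be $p\times n$ with independent standard normal entries, where $n\ge p$. With probability at least $1-2e^{-t^2/2}$, its singular values lie in $[\sqrt n-\sqrt p-t,\sqrt n+\sqrt p+t]$. If $n=p$ and $S$ is fixed and symmetric, then $\mathbb E\|SXS\|\le2\|S\|\|S\|_F$.

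## 3 Preconditioned Parallel Simultaneous Perturbation

A Hessian estimate may be too noisy for a Newton step and still be a useful preconditioner. Used this way, it replaces the curvature bound $L$ by the estimation error $\epsilon_H$.

### 3.1 Gradient Estimation

Let $m$ be a power of two with $p\le m<2p$. Take $p$ rows of a Hadamard matrix of order $m$, and call the resulting columns $\Delta_1,\dots,\Delta_m\in\{\pm1\}^p$. Then $\sum_j\Delta_j\Delta_j^T=mI$. Put $c=r/(2\sqrt p)$.

Given a budget $B\ge4p$, let $\hat g(\theta)$ be the average of $\lfloor B/(2m)\rfloor$ independent copies of

$$\frac1{2cm}\sum_{j=1}^m\big(y_j^+-y_j^-\big)\Delta_j,$$

where $y_j^\pm$ are evaluations at $\theta\pm c\Delta_j$. This is a two-sided version of the least-squares estimate in [1], with orthogonal perturbations.

**Lemma 3.1.** *If $\|\theta\|\le r/2$, then $\hat g(\theta)$ uses at most $B$ admissible evaluations, all chosen in advance. Its error has independent centered normal coordinates of variance at most $8\sigma^2p/(r^2B)$.*

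*Proof.* Each perturbation has norm $r/2$. Central differences are exact on quadratics, so the estimate is unbiased. With $k=\lfloor B/(2m)\rfloor\ge B/(4m)$, its covariance is $\sigma^2I/(2c^2mk)$. ∎

### 3.2 Hessian Estimation

**Lemma 3.2.** *Let $N\ge32p^2$ and $\lambda=200(\epsilon_g+\epsilon_H)$. From at most $N/2$ evaluations chosen in advance, one can compute a symmetric $W$ and a point $\theta_0$ in the unit ball such that, with probability at least $7/8$,*

$$W\succeq H,\qquad W\succeq\lambda I,\qquad\|\theta_0-\theta^*\|_W^2\le16\lambda.\tag{2}$$

*Proof.* Compute $\hat g(0)$ with budget $N/4$. By Lemma 3.1, its error has expected norm at most $6\epsilon_g$.

Next, form the matrix with columns $\big(\hat g(re_j/2)-\hat g(-re_j/2)\big)/r$, giving each gradient the budget $N/(8p)$. It equals $H$ plus a matrix of i.i.d. centered normal entries of variance at most $128\epsilon_g^2/r^2$. Let $\hat H$ be its symmetric part. By (F4), $\mathbb E\|\hat H-H\|\le23\epsilon_H$. Markov's inequality shows that, with probability at least $7/8$,

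$$\|\hat g(0)-\nabla f(0)\|+\|\hat H-H\|\le\lambda.$$

Let $\theta_0$ minimize $\hat g(0)^T\theta+\frac12\theta^T\hat H\theta$ over the unit ball, and let $W=\hat H+2\lambda I$. On the event above, this model is within $\lambda$ of $f-f(0)$ throughout the ball. Therefore $\|\theta_0-\theta^*\|_H^2=2(f(\theta_0)-f(\theta^*))\le4\lambda$. Also $H+\lambda I\preceq W\preceq H+3\lambda I$ and $\|\theta_0-\theta^*\|\le2$, which gives (2). ∎

### 3.3 The Algorithm

> **Algorithm 1.**
>
> 1. If $\epsilon_g\ge L$, return $0$.
> 2. If $N\ge32p^2$ and $\epsilon_H<L$, use the first $\lceil R/2\rceil$ rounds to obtain $\lambda,W,\theta_0$ from Lemma 3.2, and set $R'=\lfloor R/2\rfloor$. Otherwise set $\lambda=L$, $W=LI$, $\theta_0=0$ and $R'=R$.
> 3. Set $q=\lceil4p/M\rceil$, $B=qM$ and $K=\lfloor R'/q\rfloor$. If $K=0$ or $W\not\succeq\lambda I$, return $\theta_0$.
> 4. Set $D^2=16\lambda$, $w^2=8\sigma^2p^2/(r^2B\lambda)$, $h=\min\{1/4,\,D/(wK^{3/2})\}$ and $v_0=\theta_0$.
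> 5. For $k=1,\dots,K$, with $\gamma_k=2/(k+1)$:
>    - set $x_k=(1-\gamma_k)\theta_{k-1}+\gamma_kv_{k-1}$;
>    - compute $\hat g(x_k)$ with budget $B$, in $q$ rounds;
>    - set $v_k=\arg\min_{\|v\|\le1}\{hk\,\hat g(x_k)^Tv+\frac12\|v-v_{k-1}\|_W^2\}$;
>    - set $\theta_k=(1-\gamma_k)\theta_{k-1}+\gamma_kv_k$.
> 6. Return $\theta_K$.

The following estimate is Lan's [14], in the form we need. Its proof is in the appendix.

**Lemma 3.3.** *If (2) holds and $K\ge1$, then $\mathbb E f(\theta_K)-f(\theta^*)\le4D^2/K^2+2Dw/\sqrt K$.*

**Theorem 3.4.** *If $N\ge32p^2$ or $\sigma\ge Lr^2/\sqrt p$, then $\mathcal E\lesssim\Phi$.*

*Proof.* If $\epsilon_g\ge L$, the error is at most $L/2\le\Phi$. Assume $\epsilon_g<L$, so that $\epsilon_g+\min\{L,\epsilon_H\}/R^2\le2\Phi$.

In either branch of step 2, property (2) holds with probability at least $7/8$. Given (2), we claim that

$$\mathbb Ef(\hat\theta)-f(\theta^*)\lesssim\epsilon_g+\frac{\lambda}{R^2}+\frac{\lambda p^2}{N^2}.\tag{3}$$

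If $K\ge1$, then $K\ge R/(6q)$. Thus $KB\ge N/6$ and $1/K\le6/R+24p/N$, and Lemma 3.3 gives (3). If $K=0$, then $R=1$ or $N<12p$, and (3) follows because $\theta_0$ has error at most $8\lambda$.

If $N\ge32p^2$, then $\lambda\lesssim\epsilon_g+\min\{L,\epsilon_H\}\lesssim\sqrt p\,\epsilon_g$. The last term of (3) is therefore $O(\epsilon_g)$, and the total is $O(\Phi)$.

If $N<32p^2$, then $\lambda=L$. The assumption on $\sigma$ gives $\epsilon_H\ge L/6$ and $L>\epsilon_g\ge L\sqrt{p/N}$. Hence $Lp^2/N^2\le\epsilon_g$, and the total is again $O(\Phi)$.

By Markov's inequality, the error is $O(\Phi)$ with probability at least $(7/8)^2>3/4$. ∎

**Remark 3.1.** The preconditioned branch does not use $L$. Its steps are set by the noise level and the estimated Hessian, and its error is $O(\epsilon_g+\epsilon_H/R^2)$ however large the curvature is.

## 4 A Matching Lower Bound

In this section an algorithm may divide its $N$ evaluations among the $R$ rounds in any adaptive way. This covers schedules that tighten the gradient tolerance as the search proceeds, as suggested in [1].

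### 4.1 The Statistical Term

The first bound is a version of Shamir's [18]. We include a proof for our success criterion.

**Lemma 4.1.** $\mathcal E\gtrsim\min\{L,\epsilon_g\}$.

*Proof.* Let $\mu=\min\{L,\epsilon_g\}$. Draw $\theta^*\sim\mathcal N(0,I/(20p))$ and take $f(\theta)=\frac\mu2\|\theta\|^2-\mu\theta^T\theta^*$. Then $f\in\mathcal Q(L)$ with probability at least $19/20$.

Given the answers at the queried points $\theta_i$, the law of $\theta^*$ is normal with precision $20pI+(\mu/\sigma)^2\sum_i\theta_i\theta_i^T$. This matrix has trace at most $21p^2$, so $k\ge p/2$ of its eigenvalues are at most $42p$. Let $a=10^{-5}$. By Anderson's inequality and the Chernoff bound, the conditional probability that $\|\hat\theta-\theta^*\|^2\le a$ is at most

$$\Pr[\chi_k^2\le84ak]\le(84ea)^{k/2}<1/20.$$

The error equals $\frac\mu2\|\hat\theta-\theta^*\|^2$, so $\mathcal E\ge a\mu/2$. ∎

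### 4.2 Noisy Measurements of a Wishart Matrix

Let $p\ge3$ and let $\nu\ge10$ be an integer. Put $n=p+\nu+1$ and $\rho=n/\nu$. For a $p\times n$ standard Gaussian matrix $X$, define

$$A=XX^T/n,\qquad Z=A^{-1}/\rho,\qquad z=Ze_1,\qquad\zeta=Z_{11}.$$

The minimizer of the hard function will be nearly proportional to $z$.

We recall the law of $z$; see [16, Chapter 3]. Let $x^T$ be the first row of $X$, and let $X_2$ consist of the other rows. Block inversion gives $z=\zeta\,(1,-\beta)$. Here $\beta=(X_2X_2^T)^{-1}X_2x$, and $\nu/\zeta$ is the squared distance from $x$ to the row space of $X_2$. Consequently, with independent chi-square variables,

$$\zeta=\frac{\nu}{\chi^2_{\nu+2}},\qquad\|z\|^2=\zeta^2\Big(1+\frac{\chi^2_{p-1}}{\chi^2_{\nu+3}}\Big)\tag{4}$$

in distribution. Every diagonal entry of $Z$ has the law of $\zeta$, and

$$\mathbb EZ=I,\qquad\operatorname{Var}\zeta=\frac2{\nu-2},\qquad\mathbb E\|z\|^2\le\frac{\nu}{\nu-2}\,\rho.\tag{5}$$

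An *$R$-round experiment on $A$* observes numbers $Y_i=\langle Q_i,A\rangle+\xi_i$. Each $\xi_i$ is standard normal given $A$, the seed and the earlier answers. Let $\mathcal F_t$ be generated by the seed and the first $t$ rounds. The symmetric matrices $Q_i$ of round $t$ are $\mathcal F_{t-1}$-measurable. Variable batch sizes are included by padding with zero matrices.

With sums taken over the first $t$ rounds, define

$$S_t=\sum_i\xi_iQ_i,\qquad\Gamma_t=\frac4{n^2}\sum_iQ_i^2,\qquad\Lambda_t(\cdot)=\sum_i\langle Q_i,\cdot\rangle Q_i,\qquad P_t=\mathbb E[Z\mid\mathcal F_t].$$

Thus $\Lambda_t$ is an operator on symmetric matrices, and $\operatorname{Tr}\Lambda_t=\sum_i\|Q_i\|_F^2$. Both $\Gamma_t$ and $\Lambda_t$ are known before round $t$ is answered. The matrices $P_t$ form a positive semidefinite martingale.

By Bayes' rule, the density of $A$ given $\mathcal F_t$, on the positive definite cone, is proportional to

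$$\det(A)^{\nu/2}\exp\Big(-\frac n2\operatorname{Tr}A-\frac12\sum_i(Y_i-\langle Q_i,A\rangle)^2\Big).\tag{6}$$

**Lemma 4.2.** *We have $P_t=I-\frac2n\mathbb E[S_t\mid\mathcal F_t]$. Moreover, every $\mathcal F_t$-measurable orthogonal projection $J$ satisfies*

$$\mathbb E\big[\|J(z-P_te_1)\|^2\,\big|\,\mathcal F_t\big]\le\frac2\nu\,\mathbb E\big[\zeta\operatorname{Tr}(JZ)\,\big|\,\mathcal F_t\big].$$

*Proof.* Extended by zero outside the cone, (6) is continuously differentiable with integrable gradient. Its logarithmic gradient therefore has mean zero. That gradient is $\frac n2(Z-I)+S_t$, which proves the first claim.

In a symmetric direction $E$, the second derivative of the negative logarithm of (6) is at least $\frac\nu2\operatorname{Tr}(A^{-1}EA^{-1}E)$. So (F1) gives

$$\operatorname{Var}(\varphi\mid\mathcal F_t)\le\frac2\nu\mathbb E[\operatorname{Tr}(A\nabla\varphi\,A\nabla\varphi)\mid\mathcal F_t].$$

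Take $\varphi=u^TZe_1$. It is square integrable because the likelihood in (6) is bounded. Its gradient is $-A^{-1}(ue_1^T+e_1u^T)A^{-1}/(2\rho)$, so

$$\operatorname{Tr}(A\nabla\varphi\,A\nabla\varphi)=\tfrac12\big[(u^TZu)\zeta+(u^TZe_1)^2\big]\le(u^TZu)\zeta.$$

Sum over an orthonormal basis of the range of $J$. ∎

The next two lemmas assume that, for some $\delta>0$ and on every run,

$$\operatorname{Tr}\Lambda_R\le\frac{\delta pn^2}4,\qquad\|\Lambda_R\|\le\frac{n^2}{4\log^3p}.\tag{7}$$

The first condition is the evaluation budget. The second will be enforced by the choice of hard instance.

**Lemma 4.3.** *Assume (7). If $\Pi$ is an $\mathcal F_{t-1}$-measurable orthogonal projection with $\Pi\Gamma_t\Pi\preceq I$, then $\mathbb E\|\Pi(P_t-P_{t-1})\Pi\|^2\lesssim1$.*

*Proof.* Condition on $\mathcal F_{t-1}$ throughout. By Lemma 4.2, $P_t-P_{t-1}=-\frac2n\mathbb E[\Xi\mid\mathcal F_t]$, where

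$$\Xi=S_t-\mathbb E[S_{t-1}\mid\mathcal F_{t-1}]=(S_t-S_{t-1})-\Lambda_{t-1}\big(A-\mathbb E[A\mid\mathcal F_{t-1}]\big).$$

The term $S_t-S_{t-1}$ is a centered Gaussian matrix with covariance $\Lambda_t-\Lambda_{t-1}$, and it is independent of $A$.

For the other term, let $u=\Lambda_{t-1}^{1/2}(A)$, viewed as a vector in the range of $\Lambda_{t-1}$. The posterior density (6) is $e^{-\|u\|^2/2}$ times a log-concave function of $A$. By Prékopa's theorem, the density of $u$ satisfies the hypothesis of (F2). So in the expectation of a convex function, we obtain an upper bound by replacing $\Lambda_{t-1}^{1/2}(u-\mathbb Eu)$ with a centered Gaussian matrix of covariance $\Lambda_{t-1}$.

The two Gaussian covariances add up to $\Lambda_t$. Together with Jensen's inequality, this gives

$$\mathbb E\|\Pi(P_t-P_{t-1})\Pi\|^2\le\mathbb E\Big\|\frac2n\Pi\Xi\Pi\Big\|^2\le\mathbb E\Big\|\frac2n\sum_ig_i\,\Pi Q_i\Pi\Big\|^2.$$

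The sum covers the first $t$ rounds, and the $g_i$ are fresh standard normal variables. For this sum, $s^2\le\|\Pi\Gamma_t\Pi\|\le1$ and $v^2\le4\|\Lambda_t\|/n^2\le(\log p)^{-3}$. Apply (F3). ∎

### 4.3 Progress in One Round

The vector $z$ has squared length about $\rho$. The next lemma shows that each round recovers only a constant amount of this squared length, apart from a small fraction of $\rho$ that is charged once.

**Lemma 4.4.** *There is a universal $C_0\ge1$ such that every $R$-round experiment satisfying (7) has*

$$\mathbb E\big\|\mathbb E[z\mid\mathcal F_R]\big\|^2\le C_0R+\rho\Big(8\delta+\frac4{\sqrt\nu}\Big).$$

*Proof.* By (7), $\operatorname{Tr}\Gamma_R\le\delta p$. Lemma 4.2, Jensen's inequality and the orthogonality of the terms of $S_R$ give

$$\mathbb E\|P_R-I\|_F^2\le\frac4{n^2}\mathbb E\|S_R\|_F^2=\mathbb E\operatorname{Tr}\Gamma_R\le\delta p.\tag{8}$$

*Step 1: remove the well-measured directions.* Set $\Pi_0=I$. Let $J_t$ be the spectral projection of

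$$\Pi_{t-1}\big(\Gamma_t+(P_{t-1}-I)^2\big)\Pi_{t-1}$$

for the eigenvalues above $1$, and set $\Pi_t=\Pi_{t-1}-J_t$. Both $J_t$ and $\Pi_t$ are $\mathcal F_{t-1}$-measurable projections, and the $J_t$ are mutually orthogonal. By construction,

$$\Pi_t\Gamma_t\Pi_t\preceq I,\qquad\|\Pi_tP_{t-1}\Pi_t\|\le2,\tag{9}$$

and $\operatorname{Tr}J_t\le\operatorname{Tr}(J_t\Gamma_R)+\|(P_{t-1}-I)J_t\|_F^2$.

Since $(P_{t-1}-I)J_t=\mathbb E[(P_R-I)J_t\mid\mathcal F_{t-1}]$, replacing $P_{t-1}$ by $P_R$ cannot decrease the expectation of the last term. Put $J=\sum_tJ_t$. Summing over $t$ and using (8) gives $\mathbb E\operatorname{Tr}J\le2\delta p$. By Cauchy–Schwarz,

$$\mathbb E\operatorname{Tr}(JZ)=\mathbb E\operatorname{Tr}J+\mathbb E\langle J,P_R-I\rangle\le(2+\sqrt2)\delta p\le4\delta p.\tag{10}$$

Now let $m_t=P_te_1$ and $d_t=m_t-m_{t-1}$. Martingale increments are orthogonal and $m_0=e_1$, so

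$$\mathbb E\|m_R\|^2=1+\sum_{t=1}^R\mathbb E\|\Pi_td_t\|^2+\sum_{s=1}^R\sum_{t=s}^R\mathbb E\|J_sd_t\|^2.\tag{11}$$

*Step 2: the remaining directions contribute $O(1)$ per round.* Because $\Pi_tm_{t-1}=\mathbb E[\Pi_tm_t\mid\mathcal F_{t-1}]$, we have $\mathbb E\|\Pi_td_t\|^2\le\mathbb E\|\Pi_tm_t\|^2$. Because $P_t\succeq0$,

$$\|\Pi_tm_t\|^2\le\|\Pi_tP_t^{1/2}\|^2\,\|P_t^{1/2}e_1\|^2=\|\Pi_tP_t\Pi_t\|\;\mathbb E[\zeta\mid\mathcal F_t].$$

The first factor on the right has bounded second moment by (9) and Lemma 4.3. The second has bounded second moment by (5). Hence $\mathbb E\|\Pi_td_t\|^2\lesssim1$.

*Step 3: the removed directions are charged once.* For fixed $s$, the vectors $J_sd_t$ with $t\ge s$ are martingale increments. Thus, by Lemma 4.2,

$$\sum_{t=s}^R\mathbb E\|J_sd_t\|^2=\mathbb E\|J_s(m_R-m_{s-1})\|^2\le\mathbb E\|J_s(z-m_{s-1})\|^2\le\frac2\nu\mathbb E[\zeta\operatorname{Tr}(J_sZ)].$$

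We sum over $s$. Since $0\le\operatorname{Tr}(JZ)\le\operatorname{Tr}Z$, equations (5) and (10) give

$$\mathbb E[\zeta\operatorname{Tr}(JZ)]\le4\delta p+\sqrt{\operatorname{Var}\zeta\cdot\mathbb E(\operatorname{Tr}Z)^2}\le4\delta p+\frac{p\sqrt{2\nu}}{\nu-2}\le p\Big(4\delta+\frac2{\sqrt\nu}\Big).$$

Substitute Steps 2 and 3 into (11), and use $p/\nu\le\rho$. ∎

### 4.4 The Hard Instance

An algorithm can violate the second condition of (7) by repeating one measurement many times. A small Gaussian perturbation of the Hessian limits what such repetition reveals about $A$.

**Lemma 4.5.** *Let $U$ be the symmetric part of an independent $p\times p$ standard Gaussian matrix, and let $\tau>0$. Consider an $R$-round experiment on $\tilde A=A+\sqrt\tau\,U$, with fresh independent noise and operator $\Lambda_R$. There is an $R$-round experiment on $A$ that generates the same filtration and has operator $\Lambda_R(I+\tau\Lambda_R)^{-1}$.*

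*Proof.* Let $\mathcal M$ map a symmetric matrix to its inner products with the $Q_i$, so that $\Lambda_R=\mathcal M^*\mathcal M$. Let $T$ be the lower triangular Cholesky factor of $I+\tau\mathcal M\mathcal M^*$. Put $Y'=T^{-1}Y$ and $\mathcal M'=T^{-1}\mathcal M$.

Row $i$ of $T^{-1}$ depends only on $Q_1,\dots,Q_i$. So each new measurement matrix is known before its round, and $Y$ and $Y'$ determine each other sequentially.

The matrix $U$ is standard Gaussian for the Frobenius inner product. For fixed $Q_i$, the vector $Y-\mathcal MA$ is therefore $\mathcal N(0,TT^T)$ given $A$. Hence entry $i$ of $Y'-\mathcal M'A$ is standard normal given $A,Y_1,\dots,Y_{i-1}$. The same holds for adaptive $Q_i$: by Bayes' rule, the law of $U$ given $A$, the seed and the earlier answers is the one for the realized matrices held fixed.

Finally, $\mathcal M'^*\mathcal M'=\mathcal M^*(I+\tau\mathcal M\mathcal M^*)^{-1}\mathcal M=\Lambda_R(I+\tau\Lambda_R)^{-1}$. ∎

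**Theorem 4.6.** *For all $p,M,R\ge1$, all $L,\sigma>0$ and all $r\ge2$, we have $\mathcal E\gtrsim\Phi$. Consequently, if $N\ge32p^2$ or $\sigma\ge Lr^2/\sqrt p$, then*

$$\boxed{\ \mathcal E\asymp\min\left\{L,\ \frac{\sigma p}{r\sqrt N}+\frac1{R^2}\min\left\{L,\frac{\sigma p^{3/2}}{r^2\sqrt N}\right\}\right\}.\ }$$

*Proof.* By Theorem 3.4 and Lemma 4.1, it remains to show $\mathcal E\gtrsim\min\{L,\epsilon_H\}/R^2$. Let $p_0$ be a large universal constant. If $p<p_0$ or $R>p^{1/4}$, this follows from Lemma 4.1, since $\epsilon_H\le\sqrt p\,\epsilon_g$. Assume $p\ge p_0$ and $R\le p^{1/4}$.

*The instance.* Choose

$$\nu=\Big\lfloor\frac p{100C_0R}\Big\rfloor,\qquad\delta=10^{-3},\qquad\tau=\frac1{p\rho^3\log p},\qquad\ell=\min\Big\{\frac L{10},\frac{\sqrt\delta\,\epsilon_H}2\Big\}.$$

Then $100C_0R\le\rho\le400C_0R$. With $\tilde A=A+\sqrt\tau U$, let

$$f(\theta)=\ell\Big(\frac12\theta^T\tilde A\theta-\frac{e_1^T\theta}{2\rho^{3/2}}\Big),\qquad\theta^*=\frac{\tilde A^{-1}e_1}{2\rho^{3/2}},\qquad\bar z=\frac z{\sqrt\rho}.$$

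*The instance is admissible.* The following limits are as $p\to\infty$, uniformly in $R\le p^{1/4}$. Both $\nu$ and $n/\rho^2$ tend to infinity. By (4), $\zeta\to1$ and $\|\bar z\|\to1$ in probability.

We have $\sqrt n-\sqrt p\ge\sqrt n/(2\rho)$. So (F4), with $t=\sqrt n/(6\rho)$, shows that the event $\mathcal A=\{I/(9\rho^2)\preceq A\preceq9I\}$ has probability tending to one.

Put $E=\sqrt\tau A^{-1/2}UA^{-1/2}$, so that $\tilde A=A^{1/2}(I+E)A^{1/2}$. By (F4) and $\mathbb E\operatorname{Tr}A^{-1}=p\rho$,

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|E\|\big]\le6\sqrt{\tau p\rho^3}=6/\sqrt{\log p}\to0.$$

On $\mathcal A$, whenever $\|E\|\le1/2$,

$$\|2\theta^*-\bar z\|=\rho^{-3/2}\big\|A^{-1/2}\big((I+E)^{-1}-I\big)A^{-1/2}e_1\big\|\le6\|E\|\sqrt\zeta.$$

Thus, for $p_0$ large, the following event has probability at least $0.99$:

$$\frac{I}{10\rho^2}\preceq\tilde A\preceq10I,\qquad\big|\|\bar z\|-1\big|\le0.01,\qquad\|2\theta^*-\bar z\|\le0.01.\tag{12}$$

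On this event, $f\in\mathcal Q(L)$.

*The algorithm learns little about $\bar z$.* Subtract the known linear term from each answer and divide by $\sigma$. An evaluation at $\theta_i$ becomes a measurement of $\tilde A$ with $Q_i=\ell\theta_i\theta_i^T/(2\sigma)$. Hence

$$\operatorname{Tr}\Lambda_R\le\frac{N\ell^2r^4}{4\sigma^2}\le\frac{\delta p^3}4.$$

Lemma 4.5 turns this into an experiment on $A$. Its operator has no larger trace, and has norm at most $1/\tau\lesssim p^{7/4}\log p$. So (7) holds for $p_0$ large, and Lemma 4.4 gives

$$\mathbb E\big\|\mathbb E[\bar z\mid\mathcal F_R]\big\|^2\le0.01+0.008+4/\sqrt\nu\le0.02.\tag{13}$$

*Accurate optimization would reveal more.* Suppose the algorithm has error at most $10^{-6}\ell/\rho^2$ with probability at least $3/4$ on every member of $\mathcal Q(L)$. Let $\mathcal S$ be the event that it achieves this error and (12) holds. Then $\Pr[\mathcal S]\ge0.7425$.

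On $\mathcal S$, the error is at least $\ell\|\hat\theta-\theta^*\|^2/(20\rho^2)$. Hence $\|\hat\theta-\theta^*\|\le0.005$ and $\|2\hat\theta-\bar z\|\le0.02$.

Let $u=\hat\theta/\|\hat\theta\|$, with $u=0$ if $\hat\theta=0$. On $\mathcal S$ we have $u^T\bar z\ge\|2\hat\theta\|-0.02\ge0.95$. By (5), $\mathbb E\|\bar z\|^2\le1.01$. Cauchy–Schwarz on the complement of $\mathcal S$ now gives

$$\mathbb E[u^T\bar z]\ge0.95\cdot0.7425-\sqrt{0.2575\cdot1.01}>0.19.$$

But $u$ is $\mathcal F_R$-measurable, so (13) gives $\mathbb E[u^T\bar z]\le\sqrt{0.02}<0.15$. This contradiction proves

$$\mathcal E\ge10^{-6}\ell/\rho^2\gtrsim\min\{L,\epsilon_H\}/R^2.\qquad∎$$

**Remark 4.1.** The proof of the second term uses only $\sum_i\|Q_i\|_F^2$. It therefore holds for arbitrary noisy linear measurements of the Hessian with the same budget.

**Remark 4.2.** Suppose instead that each of the $N$ calls returns $\nabla f(\theta)+\mathcal N(0,\sigma_g^2I/p)$. For $N\ge8p$ we again have $\mathcal E\asymp\Phi$, now with $\epsilon_g=\sigma_g/\sqrt N$ and $\epsilon_H=\sqrt p\,\epsilon_g/r$. Indeed, each call is $p$ measurements with $\|Q_i\|_F^2\le p\ell^2r^2/\sigma_g^2$, so $\operatorname{Tr}\Lambda_R\le\delta p^3/4$. The precision in Lemma 4.1 still has trace at most $21p^2$. The upper bound follows from Section 3, with averages of calls in place of $\hat g$, $q=1$, and the threshold $8p$ in place of $32p^2$.

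## 5 Examples

### 5.1 Toy Example: A Quadratic at Unit Scale

Take $L=\sigma=1$, $r=2$ and $p\ge16$, and let the target error $\epsilon$ be below a small universal constant. Substituting $N=MR$ in Theorem 4.6, the least number of rounds with $M$ processors is

$$R\asymp1+\frac{p^2}{M\epsilon^2}+\min\left\{\frac1{\sqrt\epsilon},\Big(\frac{p^3}{M\epsilon^2}\Big)^{1/5}\right\}.$$

For $\epsilon\ge p^{-1/2}$ there are four regimes.

| Processors $M$ | Rounds $R$ | Effect of more processors |
|---|---|---|
| up to $p^2\epsilon^{-3/2}$ | $p^2/(M\epsilon^2)$ | linear speed-up |
| $p^2\epsilon^{-3/2}$ to $p^3\epsilon^{1/2}$ | $\epsilon^{-1/2}$ | none |
| $p^3\epsilon^{1/2}$ to $p^3\epsilon^{-2}$ | $(p^3/(M\epsilon^2))^{1/5}$ | fifth-root speed-up |
| above $p^3\epsilon^{-2}$ | $1$ | none |

For $\epsilon<p^{-1/2}$, the second regime disappears. Linear speed-up then ends at $R\asymp p^{1/4}$, however small $\epsilon$ is. Using fewer rounds multiplies the necessary number of evaluations by a factor of order $p/R^4$.

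### 5.2 Application: Ill-Conditioned Objectives

**Corollary 5.1.** *Let $N\ge32p^2$ and $\kappa=L/\mu\ge2$. Consider reaching error $\mu/100$, with probability $3/4$, on every member of $\mathcal Q(L)$ with $H\succeq\mu I$. Put*

$$R_*=\min\left\{\sqrt\kappa,\ \Big(\frac{\sigma^2p^3}{\mu^2r^4N}\Big)^{1/4}\right\}.$$

*For universal constants $c_1,C_1>0$, this is impossible if $R\le c_1R_*$, and possible if $R\ge C_1R_*$ and $\epsilon_g\le c_1\mu$.*

*Proof.* Note that $R_*^2=\min\{L,\epsilon_H\}/\mu$. The positive statement follows from Theorem 3.4.

For the negative one, take $f\in\mathcal Q(L/2)$. The function $f+\frac\mu2\|\theta\|^2$ belongs to the stated class, and its evaluations can be simulated from those of $f$. Error $\mu/100$ for it implies error at most $\mu$ for $f$. Theorem 4.6 then gives $\mu\gtrsim\min\{L,\epsilon_H\}/R^2$. ∎

So the $\sqrt\kappa$ iteration count of conjugate gradients cannot be improved by more than a constant factor until $N$ reaches the order of $\sigma^2p^3/(L^2r^4)$. This is the budget at which the Hessian estimate of Lemma 3.2 first becomes informative.

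## 6 Conclusions

We determined the minimax error of parallel optimization of a noisy convex quadratic, up to universal constants, as a function of the dimension, curvature, noise, batch size and number of rounds. One Hessian estimate followed by an accelerated iteration is optimal. No scheme of adaptive perturbations, directional curvature estimates or varying tolerances improves on it by more than a constant factor in the worst case.

The lower bound applies to every class that contains the convex quadratics. The matching upper bound is proved for quadratics only, and it excludes the case where both $N<32p^2$ and $\sigma<Lr^2/\sqrt p$. For strongly convex objectives we treated errors of order $\mu$. The sharp additional dependence on $\log(\mu/\epsilon)$ at smaller errors is not determined here.

## Appendix

### Proof of Lemma 3.3

Put $a_k=hk$ and $b_k=hk(k+1)/2$, so that $\gamma_k=a_k/b_k$ and $b_k=b_{k-1}+a_k$. Write $F_k=f(\theta_k)-f(\theta^*)$ and $\omega_k=\hat g(x_k)-\nabla f(x_k)$. By Lemma 3.1 and $W\succeq\lambda I$, the error $\omega_k$ is centered given the past, and $\mathbb E\|\omega_k\|_{W^{-1}}^2\le w^2$.

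We have $\theta_k-x_k=\gamma_k(v_k-v_{k-1})$ and $b_k\gamma_k^2/2\le h\le1/4$. Expanding $f$ at $x_k$, and using $H\preceq W$ and convexity, gives

$$b_kF_k\le b_{k-1}F_{k-1}+a_k\nabla f(x_k)^T(v_k-\theta^*)+\tfrac14\|v_k-v_{k-1}\|_W^2.$$

The optimality condition for $v_k$ gives

$$a_k\hat g(x_k)^T(v_k-\theta^*)\le\tfrac12\|v_{k-1}-\theta^*\|_W^2-\tfrac12\|v_k-\theta^*\|_W^2-\tfrac12\|v_k-v_{k-1}\|_W^2.$$

Young's inequality gives

$$-a_k\omega_k^T(v_k-\theta^*)\le-a_k\omega_k^T(v_{k-1}-\theta^*)+a_k^2\|\omega_k\|_{W^{-1}}^2+\tfrac14\|v_k-v_{k-1}\|_W^2.$$

Add the three inequalities, take expectations and sum over $k$. This yields $b_K\mathbb EF_K\le D^2/2+w^2\sum_ka_k^2$. Therefore, by the choice of $h$,

$$\mathbb EF_K\le\frac{D^2}{hK^2}+hKw^2\le\frac{4D^2}{K^2}+\frac{2Dw}{\sqrt K}.\qquad∎$$
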